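# Coordinatewise Instance Optimality by Smooth Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore showed that one thresholding decoder is instance-optimal in probability in $\ell_2$ for all families of $n\times N$ random matrices with the Johnson–Lindenstrauss concentration property. We ask whether this property also allows every coordinate of a signal $x$ to be found within $\sigma_k(x)/\sqrt k$, where $\sigma_k(x)$ is the $\ell_2$ error of best $k$-term approximation. For decoders that serve all such families, and $N\ge Cn^2$, we show that the number of measurements needed is exactly of order $k^{3/2}+k\log N$. The lower bound comes from a Gaussian matrix with one altered column, and the upper bound from thresholding with a differentiable function. If the signs of the columns are randomized, the term $k^{3/2}$ disappears. Moreover, after randomization of the signs, every fixed matrix with the restricted isometry property of order $Ck\log k$ gives this coordinatewise accuracy. The order $k\log k$ cannot be lowered.

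**AMS Subject Classification:** 94A12, 41A25, 60B20, 68W20

**Key Words:** Compressed sensing, instance optimality, thresholding, heavy hitters, restricted isometry property, random signs.

## 1 Introduction

### 1.1 Background

Let a signal $x\in\mathbb R^N$ be observed through $y=\Phi x$, where $\Phi$ is a random $n\times N$ matrix and $n<N$. We write $\|\cdot\|$ for the Euclidean norm and $\Sigma_k$ for the set of vectors with at most $k$ nonzero entries. The distance from $x$ to $\Sigma_k$ is denoted by $\sigma_k(x)$. A decoder $\Delta$ is *instance-optimal in probability* if, for each fixed $x$, the bound $\|x-\Delta(\Phi,y)\|\le C_0\sigma_k(x)$ holds with high probability.

Cohen, Dahmen and DeVore [8] obtained this bound with a thresholding algorithm, **DThresh**. Their only assumption, called **P1**, is that $\|\Phi x\|^2$ concentrates around $\|x\|^2$ at the Gaussian rate. No independence is required, and the decoder does not use the law of $\Phi$.

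A bound in $\ell_2$ does not say that thresholding has found the large entries of $x$. It allows an entry as large as $\sigma_k(x)$ to be missed, whereas the thresholds are of size $\sigma_k(x)/\sqrt k$. The estimate that matches the thresholds is

$$\|x-\Delta(\Phi,y)\|_\infty\le C_0\frac{\sigma_k(x)}{\sqrt k}.\tag{1.1}$$

We call (1.1) *coordinatewise instance optimality*. In the literature on data streams it is the $\ell_\infty/\ell_2$, or heavy hitters, guarantee. Keeping the $2k$ largest entries of the output gives instance optimality in $\ell_2$ [15, proof of Theorem 3.1].

Earlier coordinatewise estimates rest on independence or on incoherence, or have a larger right-hand side.

- Lemma 7.5 of [8] locates the entries above a multiple of $\|x\|/\sqrt k$. It assumes independent entries and a second property, **P2**.
- CountSketch [6] attains (1.1) with $O(k\log N)$ rows, which form independent hash tables. Independent batches of Fourier samples are used in [13].
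- For sparse signals in independent noise, Chen, Li, Tian and Zhu [7] obtain sup-norm recovery from $O(k\log N)$ i.i.d. subgaussian rows, which they split into three groups. They also show that order $k^2$ rows are needed if the signal and noise may depend on the matrix.
- The coherence condition of Lounici [12] requires order $k^2$ rows. Nelson, Nguyen and Woodruff [14] combine incoherence with restricted isometry, but measure the tail in $\ell_1$.
- Candès and Plan [5] recover supports with incoherent matrices when both the support and the signs are random.

### 1.2 Objectives

We ask whether coordinatewise instance optimality holds in the generality of [8]: *can one decoder achieve (1.1) for all families satisfying **P1**, and for which $k$?*

We shall prove the following.

(i) It can when $n\ge C(k^{3/2}+k\log N)$. For $N\ge Cn^2$ this order is necessary, even if **P2** is assumed as well (Corollary 4.3).

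(ii) If the law of $\Phi$ is also invariant under changes of sign of the columns, then $n\ge Ck\log N$ suffices (Theorem 4.1).

(iii) Random signs are the only randomness needed. Any fixed matrix with the restricted isometry property of order $Ck\log k$ achieves (1.1) once its column signs are randomized, and this order is sharp (Corollary 3.2 and Proposition 3.3).

The closest precedent for (iii) is the theorem of Krahmer and Ward [11] that such matrices preserve the norm of a fixed vector. That theorem concerns a quadratic function of the signs. Here the error depends on the signs through a nonlinear decoder whose active set is itself random. Our main tool, Lemma 5.3, controls this dependence by an inequality that bounds the discrete gradient of the error in terms of itself.

The decoder is an iterative thresholding scheme in the sense of [9], and its output is a debiased estimate in the sense of [18]. Rates resembling those in (i) occur in the theory of debiasing. Cai and Guo [4] find a term $k\log N/n$ caused by an unknown design covariance. Bellec and Zhang [2] meet the sparsity $n^{2/3}$ as the point at which the debiased Lasso needs an adjustment. In our lower bound the covariance is the identity, and all decoders are allowed.

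Section 2 fixes the assumptions. The algorithm and the results are stated in §3 and §4. The upper bounds are proved in §5 and §6, and the lower bounds in §7. The appendix, §8, verifies **P1** and **P2** for the matrices of §7.

## 2 The Setting

The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $e_j$ for the coordinate vectors and $x_I$ for the vector equal to $x$ on $I$ and to zero elsewhere. We set

$$\Gamma:=\Phi^*\Phi-Id,\qquad \|b\|_{(m)}:=\max_{\#I\le m}\|b_I\|.$$

The two properties of random families from [8] are as follows, with **P1** restricted to the usual range of $\delta$.

**P1:** For all $x\in\mathbb R^N$ and $0<\delta\le1$,
$$\mathbb P\{|\langle x,\Gamma x\rangle|>\delta\|x\|^2\}\le b_1e^{-c_1n\delta^2}.$$

**P2:** For all $z\in\mathbb R^n$, $\delta>0$ and $1\le l\le N$,
$$\mathbb P\{|\langle z,\Phi e_l\rangle|>\delta\|z\|\}\le b_2e^{-c_2n\delta^2}.$$

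A matrix has the restricted isometry property $\mathbf{RIP}(m,\eta)$ if $|\langle u,\Gamma u\rangle|\le\eta\|u\|^2$ on $\Sigma_m$. In that case

$$\|(\Gamma u)_I\|\le\eta\|u\|\quad\text{if }\#(I\cup\operatorname{supp}u)\le m,\qquad \|\Phi^*z\|_{(m)}\le\sqrt{1+\eta}\,\|z\|.\tag{2.1}$$

From now on $\eta:=1/63$ and $M:=12001$, and **(R)** stands for $\mathbf{RIP}(Mk,\eta)$. The constants have not been optimized. We use one result of [8], namely Theorem 3.1(i).

**Proposition 2.1** *Assume **(R)**. If $y=\Phi u+e$ with $u\in\Sigma_k$, then **DThresh**$[y,k,1/63]$ returns a vector $x^0\in\Sigma_k$ with $\|u-x^0\|\le90\|e\|$.*

Given $x$, arrange the indices in decreasing order of $|x_i|$ and cut them into consecutive *blocks* $T_1,T_2,\dots$ of size $k$, the last possibly smaller. Put

$$\sigma:=\sigma_k(x),\qquad H:=T_1\cup T_2,\qquad w:=x_{H^c}.$$

Since $\|x_{T_\nu}\|_\infty^2\le\|x_{T_{\nu-1}}\|^2/k$, we have

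$$\|w\|\le\sigma,\qquad\sum_{\nu\ge3}\|w_{T_\nu}\|_\infty^2\le\frac{\sigma^2}{k}.\tag{2.2}$$

Finally, $\xi$ denotes a uniformly distributed element of $\{-1,1\}^N$, and $D_\xi$ is the diagonal matrix with diagonal $\xi$. The superscript $[j]$ indicates that the sign of the $j$-th entry of a vector has been changed.

## 3 A smooth thresholding algorithm

### 3.1 Description of the algorithm and main result

For $\lambda>0$, let $F=F_\lambda$ be the odd function with

$$F(t)=\begin{cases}0,&0\le t\le\lambda,\\ (t-\lambda)^2/(2\lambda),&\lambda\le t\le2\lambda,\\ t-3\lambda/2,&t\ge2\lambda.\end{cases}$$

This is soft thresholding with its corners rounded. Put $G(t):=t-F(t)$. Both functions are 1-Lipschitz, $0\le F'\le1$, and

$$|G(t)|\le\min\{|t|,3\lambda/2\},\qquad|F(t+d)-F(t)-F'(t)d|\le\frac{d^2}{2\lambda}.\tag{3.1}$$

They act on vectors entry by entry.

**CThresh**$[y,k]\to z$

(i) Let $x^0$ be the output of **DThresh**$[y,k,1/63]$ and let $r:=y-\Phi x^0$. If $r=0$, output $z:=x^0$.

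(ii) Otherwise, let $\lambda$ be the integer power of two with $200\|r\|\le\lambda\sqrt k<400\|r\|$.

(iii) For $j=0,\dots,j^*:=\lceil\log n\rceil$, compute
$$z^j:=x^j+\Phi^*(y-\Phi x^j),\qquad x^{j+1}:=F_\lambda(z^j).$$

(iv) Output $z:=z^{j^*}$.

After step (i), the cost is that of $O(\log n)$ applications of $\Phi$ and $\Phi^*$. All steps use the same measurements.

**Theorem 3.1** *Let $A$ be a fixed matrix satisfying **(R)**, and let $\Phi=AD_\xi$. Let $0<\epsilon<1$ with $\log(2/\epsilon)\le ck$. For every $x\in\mathbb R^N$, with probability at least $1-\epsilon$, the output of **CThresh**$[\Phi x,k]$ satisfies*

$$\|x-z\|_\infty\le C\sqrt{\frac{\log(2k/\epsilon)}{k}}\;\sigma_k(x).\tag{3.2}$$

The bound does not involve $N$. It also applies to the deterministic matrix $A$ and signals with random signs, whose support and magnitudes are arbitrary. Using it with $k':=\lceil C'k\log(2k/\epsilon)\rceil$ in place of $k$, for a large constant $C'$, gives the following.

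**Corollary 3.2** *Let $A$ satisfy $\mathbf{RIP}(m,1/63)$ with $m\ge Ck\log(2k/\epsilon)$, and let $\Phi=AD_\xi$. For every $x$, with probability at least $1-\epsilon$, the output of **CThresh**$[\Phi x,k']$ satisfies $\|x-z\|_\infty\le\sigma_k(x)/\sqrt k$.*

The logarithm is unavoidable.

**Proposition 3.3** *Let $N$ be large enough and $n\le N/2$. For any random $n\times N$ matrix and any decoder there is an $x\ne0$ such that, with probability at least $1/2$,*

$$\|x-\Delta(\Phi,\Phi x)\|_\infty\ge\frac14\sqrt{\frac{\log N}{N}}\,\|x\|.$$

There are $\lfloor N/2\rfloor\times N$ matrices with $\mathbf{RIP}(m,1/63)$ and $m\ge cN$, see [1]. For them, Proposition 3.3 shows that (1.1) forces $N/\log N\ge c(C_0)k$. Hence no order $o(k\log k)$ suffices in Corollary 3.2, whichever decoder is used.

## 4 Smooth thresholding in the stochastic setting

We now turn to arbitrary families with property **P1**.

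**Theorem 4.1** *Assume **P1** and let $s\ge1$. There are $a,C>0$, depending only on $s,b_1,c_1$, such that the following holds for $k\le an/\log N$ and every $x\in\mathbb R^N$.*

(i) *With probability at least $1-N^{-s}$, the output of **CThresh**$[\Phi x,k]$ satisfies*
$$\|x-z\|_\infty\le C\Big(\sqrt{\frac{\log N}{n}}+\frac kn\Big)\sigma_k(x).\tag{4.1}$$

(ii) *If the law of $\Phi$ is invariant under changes of sign of the columns, the same is true without the term $k/n$.*

Any family with **P1** satisfies the hypothesis of (ii) after multiplication by an independent $D_\xi$, with the same $b_1,c_1$. Without such symmetry, the term $k/n$ cannot be removed.

**Theorem 4.2** *Let $2\le k\le n$ and $N\ge Cn^2$. For every measurable map $\Delta(\Phi,y)$ there are a random family and a vector $x$ with $\sigma_k(x)\le1$ such that:*

(i) *the family satisfies **P1** and **P2** with absolute constants, and $\mathbb E\,\Phi^*\Phi=Id$;*

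(ii) *with probability at least $2/5$,*
$$\|x-\Delta(\Phi,\Phi x)\|_\infty\ge\frac{k-1}{n}.$$

Call a decoder *universal* if it achieves (1.1) with probability at least $2/3$, for every $x$ and every family satisfying **P1** and **P2** with the constants of Theorem 4.2.

**Corollary 4.3** *Let $2\le k\le n$. If $n\ge C(k^{3/2}+k\log N)$, then **CThresh** is universal with $C_0=1$. Conversely, if $N\ge Cn^2$ and a universal decoder exists, then*

$$n\ge c(C_0)\,(k^{3/2}+k\log N).$$

**Proof:** The first claim follows from (4.1). For the second, Theorem 4.2 gives $(k-1)/n\le C_0/\sqrt k$. Moreover, (1.1) implies instance optimality in $\ell_2$ with a constant depending on $C_0$, which requires $n\ge c(C_0)k\log(N/k)$ by [16]. Finally, $\log(N/k)\ge\frac12\log N$. □

## 5 Proof of Theorem 3.1

If $\sigma=0$ and **(R)** holds, step (i) returns $x$. We therefore assume $\sigma>0$ here and in §6. We write $\beta:=\lambda\sqrt k$.

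### 5.1 Consequences of RIP

Step (iii) iterates the map $\mathcal T(v):=F(x+\Gamma(x-v))$. We study it on the closed set

$$\mathcal K:=\{v:\ \#(\operatorname{supp}v\setminus H)\le k,\ \|v-x_H\|\le4\beta\}.$$

**Lemma 5.1** *Assume **(R)**, $\beta\ge100\sigma$ and $\|\Phi w\|\le\beta/3$. Then $\mathcal T$ maps $\mathcal K$ into itself with Lipschitz constant $\eta$. If $v$ is its unique fixed point in $\mathcal K$ and $g:=\Gamma(x-v)$, then*

$$\|g\|_\infty\le\beta,\qquad\#\{l:|g_l|>\lambda\}\le k.\tag{5.1}$$

**Proof:** For $v\in\mathcal K$ we have $\mathcal T(v)=F(x_H+p)$, where $p:=\Phi^*\Phi w+\Gamma(x_H-v)$. By (2.1),

$$\|p\|_{(3k)}\le\sqrt{1+\eta}\,\beta/3+4\eta\beta<\beta/2.$$

Thus fewer than $k$ entries of $p$ have modulus at least $\lambda/2$. It follows that $\mathcal T(v)$ has fewer than $k$ nonzero entries outside $H$. By (3.1),

$$\|\mathcal T(v)-x_H\|\le\beta/2+\tfrac32\lambda\sqrt{3k}\le4\beta.$$

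For $v,v'\in\mathcal K$, the supports of $v,v',\mathcal T(v),\mathcal T(v')$ together contain at most $6k$ indices. Since $F$ is 1-Lipschitz, (2.1) gives $\|\mathcal T(v)-\mathcal T(v')\|\le\eta\|v-v'\|$.

At the fixed point $g=p-w$. Since $\|w\|_\infty\le\lambda/100$ by (2.2), we obtain (5.1). □

Next we show that the threshold chosen in step (ii) belongs to the deterministic set

$$\mathcal L:=\{2^i:\ i\in\mathbb Z,\ 100\sigma\le2^i\sqrt k\le2\cdot10^5\sigma\},\qquad\#\mathcal L\le11.$$

**Lemma 5.2** *Assume **(R)** and*

$$|\langle w,\Gamma w\rangle|\le\sigma^2/8,\qquad\|\Gamma w\|_{(3k)}\le\sigma/8.\tag{5.2}$$

*Then $\|\Phi w\|\le2\sigma$, and the algorithm selects some $\lambda\in\mathcal L$. With $g$ as in Lemma 5.1,*

$$\|x-z\|_\infty\le\|g\|_\infty+C\sigma/n.\tag{5.3}$$

**Proof:** We have $\|\Phi w\|^2\le9\sigma^2/8$, so $\|\Phi(x_{T_2}+w)\|\le3\sigma$. Proposition 2.1 gives $\|x_{T_1}-x^0\|\le270\sigma$. Hence $u:=x-x^0$ satisfies $\sigma\le\|u\|\le271\sigma$.

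Write $u=w+d$, where $d=x_H-x^0\in\Sigma_{3k}$ and $\|d\|\le2\|u\|$. Then

$$\big|\|r\|^2-\|u\|^2\big|=|\langle u,\Gamma u\rangle|\le\frac{\sigma^2}8+\frac{\sigma\|d\|}4+\eta\|d\|^2\le\frac34\|u\|^2.$$

So $\sigma/2\le\|r\|\le360\sigma$, and $\lambda\in\mathcal L$.

Also $\|d\|\le271\sigma\le4\beta$, so $x^0\in\mathcal K$. Since $z-x-g=\Gamma(v-x^{j^*})$, Lemma 5.1 and (2.1) give

$$\|z-x-g\|_\infty\le8\beta\eta^{j^*+1}\le\beta/n.\qquad\square$$

### 5.2 The effect of changing one sign

For use in §6 we allow thresholding to be confined to a set of indices $U\supseteq H$. A pair $(v,g)$ is a *$U$-solution for $x$* if

$$v=F(x+g)_U,\qquad g=\Gamma(x-v),\qquad\#(\operatorname{supp}v\setminus H)\le k.$$

When signs of $x$ are changed, we keep the same blocks.

A Lipschitz estimate shows that one change of sign moves $g_l$ by $O(\lambda)$. The next lemma gives the same bound for the $\ell_2$ sum over all single changes of sign. This is the only place where the differentiability of $F$ is used.

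**Lemma 5.3** *Let $\beta\ge100\sigma$ and $\vartheta\le1/63$. Assume that*

$$\|(\Gamma u)_I\|\le\vartheta\|u\|\tag{5.4}$$

*whenever $I\cup\operatorname{supp}u$ is covered by two blocks together with at most $5k$ elements of $U$. Let $(v,g)$ be a $U$-solution for $x$. For each $j$ in a set $\mathcal J$, let $(v^j,g^j)$ be a $U$-solution for $x^{[j]}$. Then*

$$\rho:=\max_{1\le l\le N}\Big(\sum_{j\in\mathcal J}(g^j_l-g_l)^2\Big)^{1/2}\le10\vartheta\lambda.$$

**Proof:** Throughout, $j$ ranges over $\mathcal J$. Put

$$d^j:=g^j-g,\qquad h^j:=F(x+g^j)_U-F(x+g)_U.$$

The vector $h^j$ is supported in $I_j:=U\cap(\operatorname{supp}v\cup\operatorname{supp}v^j\cup\{j\})$, and $\#I_j\le5k$.

The vectors $x^{[j]}-v^j$ and $x-F(x+g^j)_U$ differ only in the $j$-th entry. Denoting this difference by $\alpha_j$, we have

$$d^j=\Gamma(\alpha_je_j-h^j).\tag{5.5}$$

If $j\notin U$, then $\alpha_j=-2x_j$. If $j\in U$, then $\alpha_j=G(g_j^j-x_j)-G(g_j^j+x_j)$. So $|\alpha_j|\le3\lambda$ on $H$, and $|\alpha_j|\le2|w_j|\le3\lambda$ off $H$. By (2.2),

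$$\sum_\nu\max_{j\in T_\nu}\alpha_j^2\le19\lambda^2,\qquad\sum_j\alpha_j^2\le19k\lambda^2.\tag{5.6}$$

Since $|h_i^j|\le|d_i^j|$, restricting (5.5) to $I_j$ gives $\|d^j_{I_j}\|\le\vartheta|\alpha_j|+\vartheta\|d^j_{I_j}\|$. Thus

$$\|d^j_{I_j}\|\le2\vartheta|\alpha_j|\le6\vartheta\lambda.\tag{5.7}$$

We now linearize at $x+g$. Let $D$ be the diagonal matrix with entries $F'(x_i+g_i)$ for $i\in U$ and zero otherwise. It does not depend on $j$, and its diagonal vanishes off $\operatorname{supp}v$. By (3.1), $h^j=Dd^j+R^j$, where $R^j$ is supported in $I_j$ and $|R_i^j|\le(d_i^j)^2/(2\lambda)$. So (5.5) becomes

$$(Id+\Gamma D)d^j=\Gamma(\alpha_je_j-R^j).\tag{5.8}$$

Fix $l$. The operator $D\Gamma$ maps the vectors supported in $\operatorname{supp}v\cup\{l\}$ into themselves, with norm at most $\vartheta$. Hence there is a vector $\psi$ supported in this set with $\psi+D\Gamma\psi=e_l$ and $\|\psi\|\le2$. Put $\gamma:=\Gamma\psi$. Taking the inner product of (5.8) with $\psi$ gives

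$$d_l^j=\alpha_j\gamma_j-\langle\gamma,R^j\rangle.\tag{5.9}$$

By (5.4), $\|\gamma_{T_\nu}\|\le2\vartheta$ for every block. So the first term satisfies, by (5.6),

$$\Big(\sum_j\alpha_j^2\gamma_j^2\Big)^{1/2}\le9\vartheta\lambda.\tag{5.10}$$

For the second term, the Cauchy–Schwarz inequality and (5.7) give

$$|\langle\gamma,R^j\rangle|\le\frac1{2\lambda}\sum_{i\in I_j}|\gamma_i|(d_i^j)^2\le3\vartheta\Big(\sum_{i\in I_j}\gamma_i^2(d_i^j)^2\Big)^{1/2}.\tag{5.11}$$

Let $\Lambda$ consist of $k$ indices of $U$ at which $|\gamma_i|$ is largest. By (5.4), $\|\gamma_\Lambda\|\le2\vartheta$, and so $\gamma_i^2\le4\vartheta^2/k$ on $U\setminus\Lambda$. For $i\in\Lambda$ we sum first over $j$ and use the definition of $\rho$. For $i\notin\Lambda$ we sum first over $i$ and use (5.7) and (5.6). The result is

$$\sum_j\sum_{i\in I_j}\gamma_i^2(d_i^j)^2\le4\vartheta^2\rho^2+\frac{4\vartheta^2}k\sum_j4\vartheta^2\alpha_j^2\le4\vartheta^2(\rho+9\vartheta\lambda)^2.\tag{5.12}$$

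Combining (5.9)–(5.12) and taking the maximum over $l$, we obtain

$$\rho\le9\vartheta\lambda+6\vartheta^2(\rho+9\vartheta\lambda).$$

Since $\vartheta\le1/63$, this implies $\rho\le10\vartheta\lambda$. □

### 5.3 Estimates for random signs

For a function $f$ on $\{-1,1\}^N$, put

$$W_f(\xi):=\sum_j\big(f(\xi)-f(\xi^{[j]})\big)_+^2.$$

The Efron–Stein inequality and Theorem 2 of Boucheron, Bousquet, Lugosi and Massart [3] give

$$\operatorname{Var}f\le\mathbb EW_f,\qquad\|(f-\mathbb Ef)_+\|_{L_q}\le\sqrt{2q}\,\|W_f^{1/2}\|_{L_q},\quad q\ge2.\tag{5.13}$$

Suppose that $W_f\le K^2$. Markov's inequality then yields

$$\mathbb P\{f>\mathbb Ef+4K\sqrt q\}\le e^{-q},\qquad q\ge2.\tag{5.14}$$

Suppose in addition that $f\ge0$ and $p:=\mathbb P\{f>0\}\le1/2$. Then $W_f$ vanishes where $f$ does. Also $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$, so $(\mathbb Ef)^2\le\operatorname{Var}f\le pK^2$. Thus (5.13) gives

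$$\mathbb Ef^q\le p\,(3K\sqrt q)^q,\qquad q\ge2.\tag{5.15}$$

The factor $p$ will make (3.2) independent of $N$.

For the rest of §5 we move the signs from the matrix to the signal, so that $\Gamma=A^*A-Id$. Since $F$ is odd, the fixed points and the vectors $g$ for the pairs $(AD_\xi,x)$ and $(A,D_\xi x)$ differ only by the factor $D_\xi$. Condition (5.2) is the same for both pairs.

**Lemma 5.4** *If $A$ satisfies **(R)**, then (5.2) holds for $(A,D_\xi x)$ with probability at least $1-Ce^{-ck}$.*

**Proof:** Theorem 3.1 of [11] states that $\mathbf{RIP}(k,\delta/4)$ implies $|\|AD_\xi w\|^2-\|w\|^2|\le\delta\|w\|^2$ with probability at least $1-4e^{-k/40}$. With $\delta=1/8$ this gives the first condition.

For the second, put $b:=\Gamma D_\xi w$ and $m:=6000k$. Define

$$\tau:=\|b\|_{(m)}/\sqrt m,\qquad V_i(\xi):=\operatorname{sign}(b_i)(|b_i|-\tau)_+.$$

Then $V\in\Sigma_m$ and $\|V\|^2\le\langle b,V\rangle$. Soft thresholding is 1-Lipschitz both in its argument and in its level. Since $2m+1\le Mk$, we obtain

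$$\|V(\xi)-V(\xi^{[j]})\|\le(1+\sqrt2)\|2w_j\Gamma e_j\|_{(2m)}\le6\eta|w_j|.$$

Summation by parts on the cube, the discrete form of Stein's identity, gives

$$\mathbb E\|V\|^2\le\mathbb E\langle b,V\rangle=\frac12\sum_jw_j\,\mathbb E\big[\xi_j\langle\Gamma e_j,V(\xi)-V(\xi^{[j]})\rangle\big]\le3\eta^2\sigma^2.$$

By (2.1), $\mathbb E\|b\|_{(m)}\le\sqrt{1+\eta}\,\mathbb E\|AD_\xi w\|+\sigma\le3\sigma$. The function $f:=\|b\|_{(3k)}$ is at most $\|V\|+\sqrt{3k}\,\tau$, so

$$\mathbb Ef\le\big(\sqrt3\,\eta+3\sqrt{3k/m}\big)\sigma\le\sigma/10.$$

Now $f$ is the maximum of the linear forms $\sum_j\xi_jw_j(\Gamma u)_j$ over unit vectors $u\in\Sigma_{3k}$. Taking a maximizing $u$ and using (2.1) and (2.2), we find

$$W_f\le4\sum_jw_j^2(\Gamma u)_j^2\le4\eta^2\sigma^2/k.$$

The claim follows from (5.14). □

### 5.4 Completion of the proof

Fix $\lambda\in\mathcal L$ and put $Q(\xi):=\|AD_\xi w\|^2$. Lemma 5.1 defines $g(\xi)$ whenever $Q(\xi)\le36\sigma^2$, and uniqueness gives $g(-\xi)=-g(\xi)$. To stay within this domain we use the even cutoff

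$$\chi:=\min\{1,(5-Q/\sigma^2)_+\}.$$

If $\chi(\xi)>0$, then $Q(\xi^{[j]})^{1/2}\le(\sqrt5+2\sqrt{1+\eta})\sigma\le6\sigma$ for all $j$. So $g$ is defined at $\xi$ and at all its neighbors. Furthermore,

$$Q(\xi^{[j]})-Q(\xi)=-4\xi_jw_j(A^*AD_\xi w)_j+4w_j^2\|Ae_j\|^2.$$

On each block, the vector $A^*AD_\xi w$ has squared norm at most $5(1+\eta)\sigma^2$. By (2.2), the squares of these increments sum to at most $C\sigma^4/k$. Hence

$$\sum_j\big(\chi(\xi)-\chi(\xi^{[j]})\big)^2\le C/k\qquad\text{if }\chi(\xi)>0.\tag{5.16}$$

Define $f_l:=\chi\cdot(g_l-\lambda)_+$, with $f_l:=0$ where $\chi=0$. If $f_l(\xi)>0$, then (5.1) gives

$$f_l(\xi)-f_l(\xi^{[j]})\le\beta\,|\chi(\xi)-\chi(\xi^{[j]})|+|g_l(\xi)-g_l(\xi^{[j]})|.$$

We apply (5.16) to the first term. To the second we apply Lemma 5.3 with $U=\{1,\dots,N\}$ and $\vartheta=\eta$. It follows that $W_{f_l}\le C\lambda^2$ everywhere.

Let $p_l:=\mathbb P\{f_l>0\}$. Since $g$ is odd, $p_l\le1/2$. By (5.1), $\sum_lp_l\le k$. Therefore (5.15) gives

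$$\mathbb E\max_lf_l^q\le k(C\lambda\sqrt q)^q.$$

The same holds with $-g$ in place of $g$.

Take $q:=\log(44k/\epsilon)$, and apply Markov's inequality for both signs and all $\lambda\in\mathcal L$. Outside an event of probability $\epsilon/2$, we have $\|g\|_\infty\le C\sigma\sqrt{q/k}$ for all $\lambda\in\mathcal L$, provided $\chi=1$.

By Lemma 5.4 and the assumption $\log(2/\epsilon)\le ck$, condition (5.2) fails with probability at most $\epsilon/2$. When it holds, $\chi=1$ and Lemma 5.2 applies. Since **(R)** forces $k\le n$, (5.3) gives (3.2). □

## 6 Proof of Theorem 4.1

In this section constants may depend on $s,b_1,c_1$, and $L:=\log N$.

### 6.1 Consequences of P1

Say that $\Gamma$ is *bounded by $\delta$* on a subspace $X$ if $|\langle u,\Gamma u'\rangle|\le\delta\|u\|\|u'\|$ for all $u,u'\in X$. We use a covering argument as in [1]. If $\dim X=d$, the unit sphere of $X$ has a $1/4$-net of at most $9^d$ points. The norm of a symmetric form is at most twice the largest modulus of its quadratic form on this net. So for fixed $X$ and $\delta\le1$, the bound fails with probability at most $b_19^de^{-c_1n\delta^2/4}$.

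Put

$$\eta_t:=C_1\sqrt{\frac{k+(t+1)L}{n}}.$$

Choose $C_1$ large, and then $a$ so small that $\eta_{Mk}\le1/63$. By a union bound, the following hold together with probability at least $1-N^{-s}/2$.

(a) For every set $B$ of $t\le Mk$ indices, $\Gamma$ is bounded by $\eta_t$ on the span of $w$ and $\{e_i:i\in H\cup B\}$.

(b) For all $\mu,\nu$, $\Gamma$ is bounded by $\eta_0$ on the vectors supported in $H\cup T_\mu\cup T_\nu$.

(c) For all $\lambda\in\mathcal L$, $\|\Gamma G(x)\|_\infty\le C_1\sqrt{L/n}\,\|G(x)\|$.

Indeed, for each $t$, (a) involves at most $N^t$ spaces of dimension at most $2k+t+1$. Property (b) involves at most $N^2$ spaces of dimension at most $4k$. Property (c) involves the at most $11N$ spaces spanned by $G(x)$ and one $e_l$.

Property (a) implies **(R)** and (5.2). By Lemma 5.2, it remains to estimate $\|g\|_\infty$ for $\lambda\in\mathcal L$. We shall decrease $a$ where necessary.

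### 6.2 Proof of (i)

We compare the fixed point $v$ with $F(x)$. Put $h:=F(x)-v$ and $u:=G(x)$, so that

$$g=\Gamma u+\Gamma h.$$

The vector $F(x)$ is supported in $H$. Moreover $u=u_H+w$, and $\|u\|\le3\beta$ by (3.1). Properties (a) and (c) give

$$\|(\Gamma u)_H\|\le3\eta_0\beta,\qquad\|\Gamma u\|_\infty\le3C_1\beta\sqrt{L/n}\le\lambda/4.\tag{6.1}$$

Let $B:=\operatorname{supp}v\setminus H$ and $t:=\#B\le k$. For $i\in B$ we have $|x_i+g_i|>\lambda$ and $|x_i+(\Gamma u)_i|\le\lambda/2$. Consequently

$$|(\Gamma h)_i|\ge\lambda/2,\qquad|h_i|\le|(\Gamma h)_i|,\qquad i\in B.\tag{6.2}$$

On $H$ we have $|h_i|\le|g_i|$. Since $h$ is supported in $H\cup B$,

$$\|h\|\le\|(\Gamma u)_H\|+\|(\Gamma h)_{H\cup B}\|\le3\eta_0\beta+\eta\|h\|,$$

and so $\|h\|\le4\eta_0\beta$.

The first inequality in (6.2) now gives $t\lambda^2/4\le\eta^2\|h\|^2$, whence $t\le\eta_0^2k$. Therefore

$$tL\le C_1^2a(k+L)\le k+L,$$

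which implies $\eta_{t+1}\le2\eta_0$. Applying (a) to the sets $B\cup\{l\}$, we obtain

$$\|\Gamma h\|_\infty\le8\eta_0^2\beta\le C\,\frac{k+L}{n}\,\sigma.$$

Together with (6.1), (5.3) and $L\le n$, this proves (4.1). □

### 6.3 Proof of (ii)

If $k\le L$, the claim follows from (i). Assume $k>L$, and realize $\Phi$ as $AD_\xi$, where $A$ has the law of $\Phi$ and is independent of $\xi$. Property (b) holds for $\Phi$ exactly when it holds for $A$. We condition on such an $A$ and move the signs to the signal as in §5.3.

As in the primal-dual witness method [17], we solve the problem on $H$ and then verify that the solution is the true one. For every $\xi$, the map

$$v\mapsto F\big(D_\xi x+\Gamma(D_\xi x-v)\big)_H$$

is a contraction on the vectors supported in $H$. So there is a unique $H$-solution $(\tilde v(\xi),\tilde g(\xi))$ for $D_\xi x$. It is odd in $\xi$, and hence $\mathbb E\tilde g=0$.

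Lemma 5.3 applies with $U=H$ and $\vartheta=\eta_0$. It gives $W_{\pm\tilde g_l}\le(10\eta_0\lambda)^2$. We use (5.14) with $q=(s+1)L+5$, for all $l$, both signs and all $\lambda\in\mathcal L$. Outside an event of probability $N^{-s}/2$,

$$\|\tilde g\|_\infty\le40\eta_0\lambda\sqrt q\le C\lambda\sqrt{kL/n}\le\lambda/2.\tag{6.3}$$

When (6.3) holds, $F(D_\xi x+\tilde g)$ vanishes off $H$. So $\tilde v$ is a fixed point of $\mathcal T$. It belongs to $\mathcal K$ because $\|\tilde v-D_\xi x_H\|\le2\lambda\sqrt{2k}\le4\beta$.

If (a) also holds for $\Phi$, the uniqueness in Lemma 5.1 gives $\tilde g=g$. Then (6.3) yields $\|g\|_\infty\le C\sigma\sqrt{L/n}$, and (5.3) completes the proof. □

## 7 Lower bounds

### 7.1 Proof of Theorem 4.2

Put $d:=N-k$ and $\kappa:=(k-1)/n$. Let $B$, $R$ and $\gamma$ be independent matrices of sizes $n\times(k-1)$, $n\times d$ and $n\times1$, with i.i.d. $\mathcal N(0,1/n)$ entries. Let $P$ be the orthogonal projector onto the range of $B$, and set

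$$J:=P-\kappa\,Id.$$

Almost surely $\operatorname{tr}J=0$ and $\|J\|\le1$. For a unit vector $u\in\mathbb R^d$ and $\theta\in\{-1,1\}$, define the family

$$\Phi^{u,\theta}:=[\,\phi\ \ B\ \ R\,],\qquad\phi:=\theta JRu+(Id-J^2)^{1/2}\gamma.\tag{7.1}$$

We check in §8 that each of these families has the properties in (i). The correlation between $\phi$ and $Ru$ is compatible with **P1** because $J$ has trace zero. It will nevertheless conceal the first coordinate of

$$x:=(\theta\kappa,h,u),\qquad h\in\mathbb R^{k-1}.$$

Note that $\sigma_k(x)\le\|u\|=1$.

Draw $u$ uniformly from the sphere and $h$ from $\mathcal N(0,T^2Id)$, independently of each other and of $B,R,\gamma$. Let $\pi_\theta$ be the resulting law of the data $(\Phi,y)$, where

$$y=\theta\kappa\phi+Bh+Ru.$$

We claim that for large $T$ the total variation distance satisfies

$$d_{TV}(\pi_1,\pi_{-1})\le3/20.\tag{7.2}$$

We first show that $Ru$ is nearly independent of $R$. Given $R$, it has the law of $(RR^*)^{1/2}(u_1,\dots,u_n)^*$. By a theorem of Diaconis and Freedman [10], if $n\le d-4$, the law of $\sqrt d\,(u_1,\dots,u_n)$ is within $2(n+3)/(d-n-3)$ of $\mathcal N(0,Id)$ in total variation. So the conditional law of $Ru$ is within this distance of $\mathcal N(0,S/n)$, where $S:=nRR^*/d$.

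In the Frobenius norm, $\mathbb E\|S-Id\|_F^2=n(n+1)/d$. We also have

$$d_{TV}\big(\mathcal N(0,S),\mathcal N(0,Id)\big)\le2\|S-Id\|_F.$$

This is trivial if $\|S-Id\|_F>1/2$. Otherwise the relative entropy is at most $\frac12\|S-Id\|_F^2$, and Pinsker's inequality applies.

Let $\zeta\sim\mathcal N(0,Id/n)$ be independent of all other variables. If $N\ge Cn^2$ with $C$ large, we conclude that

$$d_{TV}\big((R,Ru),(R,\zeta)\big)\le\frac{2(n+3)}{d-n-3}+2\sqrt{\frac{n(n+1)}d}\le\frac1{20}.\tag{7.3}$$

The data depend on $u$ only through $Ru$. Replacing $Ru$ by $\zeta$ in both $\phi$ and $y$ therefore gives a law $\pi'_\theta$ within $1/20$ of $\pi_\theta$.

After this replacement, and conditionally on $B,R,h$, the vectors $\phi$ and $\zeta$ are jointly Gaussian. Each has covariance $Id/n$, and their cross-covariance is $\theta J/n$. This description is symmetric in the two vectors. Hence we obtain the same law by drawing $\phi$ and $\gamma'$ from $\mathcal N(0,Id/n)$, independently of each other and of $B,R,h$, and setting

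$$\zeta=\theta J\phi+(Id-J^2)^{1/2}\gamma'.$$

Since $\kappa\,Id+J=P$, the measurements become

$$y=B(h+\theta h_0)+(Id-J^2)^{1/2}\gamma',\qquad h_0:=(B^*B)^{-1}B^*\phi.$$

In this representation $\theta$ enters only through a translation of $h$. Consequently

$$d_{TV}(\pi_1',\pi_{-1}')\le\mathbb E\min\{1,\|h_0\|/T\}.$$

The right side tends to zero as $T\to\infty$, which proves (7.2).

Now choose $\theta$ uniformly. If $|\Delta(\Phi,y)_1-\theta\kappa|<\kappa$, the sign of $\Delta(\Phi,y)_1$ reveals $\theta$. By (7.2), any rule for guessing $\theta$ errs with probability at least $17/40>2/5$. Fubini's theorem gives fixed $u,\theta,h$ for which (ii) holds. □

**Remark 7.1** The family in Theorem 4.2 is chosen after the decoder. The theorem thus covers every procedure that, like thresholding or $\ell_1$-minimization, is defined in terms of $\Phi$ and $y$ alone. It makes no assertion about decoders designed for one prescribed law. We do not know whether such decoders can attain (1.1) with $O(k\log N)$ rows for every law satisfying **P1**.

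### 7.2 Proof of Proposition 3.3

Fix $\Phi$ and let $x\sim\mathcal N(0,Id)$. Put $X_0:=\ker\Phi$. For $1\le i\le\lceil N/4\rceil$, choose $l_i$ so that the projection of $e_{l_i}$ onto $X_{i-1}$ has squared norm at least $1/4$, and put $X_i:=X_{i-1}\cap e_{l_i}^\perp$. This is possible because the squared norms of the $N$ projections sum to $\dim X_{i-1}\ge N/4$.

Given $y$ and $x_{l_1},\dots,x_{l_{i-1}}$, the entry $x_{l_i}$ is Gaussian with variance at least $1/4$. For large $N$, it lies within $\frac12\sqrt{\log N}$ of $\Delta(\Phi,y)_{l_i}$ with conditional probability at most $1-N^{-2/3}$. Thus

$$\mathbb P\Big\{\|x-\Delta(\Phi,y)\|_\infty\le\tfrac12\sqrt{\log N}\Big\}\le e^{-N^{1/3}/4}.$$

Also $\mathbb P\{\|x\|>2\sqrt N\}\le1/4$. Averaging over $\Phi$ and applying Fubini's theorem gives the required $x$. □

## 8 Appendix: the families (7.1) satisfy P1 and P2

Fix $u$ and $\theta$. Given $B$, the column $\phi$ is centered Gaussian with covariance $(J^2+Id-J^2)/n=Id/n$. So every column of $\Phi^{u,\theta}$ has law $\mathcal N(0,Id/n)$, and **P2** holds with $b_2=2$ and $c_2=1/2$.

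For **P1**, take a unit vector $x=(x_1,x',x'')\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^d$. Write $\Phi x=Bx'+Z$, where $Z:=x_1\phi+Rx''$. Given $B$, the vector $Z$ is centered Gaussian with covariance

$$\Xi=\frac1n\Big((x_1^2+\|x''\|^2)\,Id+2\theta x_1\langle x'',u\rangle J\Big).$$

We have $\operatorname{tr}\Xi=x_1^2+\|x''\|^2$ and $\|\Xi\|\le2/n$. Therefore

$$\|\Phi x\|^2-1=\big(\|Bx'\|^2-\|x'\|^2\big)+\big(\|Z\|^2-\operatorname{tr}\Xi\big)+2\langle Bx',Z\rangle.$$

All three terms have mean zero, so $\mathbb E\,\Phi^*\Phi=Id$.

The first term, and the second conditionally on $B$, are sums of $n$ independent centered $\chi_1^2$ variables with weights at most $2/n$. For $\delta\le1$, Bernstein's inequality shows that each exceeds $\delta/3$ in modulus with probability at most $2e^{-cn\delta^2}$.

If the first term is at most $\delta/3$, then $\|Bx'\|^2\le2$. The third term is then conditionally Gaussian with variance at most $16/n$, and obeys the same bound. Hence **P1** holds with $b_1=6$ and an absolute constant $c_1$. □

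## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.

[2] P. Bellec and C.-H. Zhang, *De-biasing the lasso with degrees-of-freedom adjustment*, Bernoulli **28** (2022), 713–743.

[3] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, *Moment inequalities for functions of independent random variables*, Ann. Probab. **33** (2005), 514–560.

[4] T. Cai and Z. Guo, *Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity*, Ann. Statist. **45** (2017), 615–646.

[5] E. Candès and Y. Plan, *Near-ideal model selection by $\ell_1$ minimization*, Ann. Statist. **37** (2009), 2145–2177.

[6] M. Charikar, K. Chen and M. Farach-Colton, *Finding frequent items in data streams*, Proc. ICALP, 2002.

[7] Z. Chen, J. Li, K. Tian and Y. Zhu, *Separating oblivious and adaptive models of variable selection*, arXiv:2602.16568, 2026.

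[8] A. Cohen, W. Dahmen and R. DeVore, *Instance optimal decoding by thresholding in compressed sensing*, preprint, November 2008.

[9] I. Daubechies, M. Defrise and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math. **57** (2004), 1413–1457.

[10] P. Diaconis and D. Freedman, *A dozen de Finetti-style results in search of a theory*, Ann. Inst. H. Poincaré Probab. Statist. **23** (1987), 397–423.

[11] F. Krahmer and R. Ward, *New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property*, SIAM J. Math. Anal. **43** (2011), 1269–1281.

[12] K. Lounici, *Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators*, Electron. J. Stat. **2** (2008), 90–102.

[13] V. Nakos, Z. Song and Z. Wang, *(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless*, Proc. FOCS, 2019.

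[14] J. Nelson, H. Nguyen and D. Woodruff, *On deterministic sketching and streaming for sparse recovery and norm estimation*, arXiv:1206.5725, 2012.

[15] E. Price and D. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, Proc. FOCS, 2011; arXiv:1110.4414.

[16] E. Price and D. Woodruff, *Applications of the Shannon–Hartley theorem to data streams and sparse recovery*, Proc. ISIT, 2012.

[17] M. Wainwright, *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)*, IEEE Trans. Inform. Theory **55** (2009), 2183–2202.

[18] C.-H. Zhang and S. Zhang, *Confidence intervals for low dimensional parameters in high dimensional linear models*, J. R. Stat. Soc. Ser. B **76** (2014), 217–242.
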